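# The size of optimal scenario trees for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors per stage, how many scenarios the best scenario tree needs for a $T$-stage convex stochastic program. Suppose that the states have $n$ coordinates, with $n$ at least logarithmic in the other parameters, and that the tree must reproduce the optimal value within $\epsilon$ over a $k$-dimensional set of initial conditions. The worst-case number of scenarios is then
$$\Big[\,n\,\min\big\{\epsilon^{-k/2},\ \big((T-1)/\epsilon^{2}\big)^{k/(k+2)}\big\}\Big]^{T-1}.$$
The lower bound holds for every tree, however it is constructed, and is attained by stagewise independent linear programs. The upper bound allows arbitrary dependence and noise of any dimension. For $k=0$ the formula is the no-arbitrage bound $n^{T-1}$. For large $k$ it takes the form of Reaiche's lower bound for Monte Carlo trees. We prove a companion result for first-stage decisions.

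**Keywords** Stochastic programming · Scenario trees · Scenario reduction · Discrepancy · Complexity

## 1 Introduction

We study the $T$-stage convex stochastic program
$$v(\theta):=\min_{x_1}\Big\{f(\theta,x_1):=F_1(\theta,x_1)+\mathbb E\Big[\inf_{x_2}F_2(x_1,x_2,\xi_2)+\mathbb E_{|\xi_{[2]}}\big[\cdots+\mathbb E_{|\xi_{[T-1]}}[\inf_{x_T}F_T(x_{T-1},x_T,\xi_T)]\big]\Big]\Big\}.\tag{1}$$
The data $\xi_t$ take values in sets $\Xi_t$, and $\xi_{[t]}$ is their history. Each state $x_t$ has at most $n$ coordinates. Constraints are expressed by infinite costs, and variables that do not affect later stages have been minimized out. The vector $\theta\in\mathbb R^k$ collects the initial conditions for which the model is to be solved, such as initial wealth or inventory levels. A single problem corresponds to $k=0$. We write $H:=T-1$ throughout.

Problem (1) is usually solved after replacing the data process by a finite scenario tree. Two kinds of estimates indicate how large this tree must be.

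The first concerns trees drawn by Monte Carlo sampling. Shapiro [15] showed that about $(\sigma^2nH^2/\epsilon^2)^H$ scenarios suffice, up to logarithms, where $\sigma$ measures the fluctuations of the value functions. Reaiche [12] constructed convex problems for which identical conditional sampling needs about $(\sigma^2nH/\epsilon^{2-o(1)})^H$ scenarios. This lower bound concerns one sampling scheme. The examples of [12] are solved exactly by a single scenario placed at the mean.

The second estimate comes from finance. A tree for $n$ non-redundant assets needs $n^H$ scenarios to be free of arbitrage [5, 7], whatever method produced it. Reaiche [12, Section 4] compared the two bounds. He observed that the arbitrage argument does not give a lower bound when the feasible sets are compact, and he asked for lower bounds for linear programs.

Many methods aim at trees smaller than the sampled ones. Quantization gives upper bounds whose exponents are the dimensions of the $\xi_t$ [11]. Limits of Wasserstein reduction for a single distribution are established in [13]. Henrion and Römisch [6] formulate problem-based scenario generation for two-stage programs as best approximation of the expected recourse function. Multilevel estimators avoid the exponent $2H$ for a related class of nested problems [14], but they do not produce a tree with probability weights. To our knowledge, the size of the best multistage tree has not been determined.

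We show that, up to logarithms, its worst-case branching factor is $nB(\epsilon)$, where
$$B(\epsilon):=\min\big\{\epsilon^{-k/2},\ (H/\epsilon^2)^{k/(k+2)}\big\}.\tag{2}$$
The two bounds compared in [12] thus appear as the endpoints $k=0$ and $k\to\infty$ of one formula. The exponent of $1/\epsilon$ depends only on the number of initial conditions, and it is smaller than the Monte Carlo exponent for every $k$.

Section 2 defines the tree complexity and constructs small trees. Section 3 presents the hard linear programs and proves the main theorems. Section 4 returns to the no-arbitrage and Monte Carlo bounds, and Section 5 discusses what remains open. Three lemmas are proved in the appendix.

## 2 Definition of the tree complexity and its upper bound

The value functions are given by $\mathcal Q_{T+1}\equiv0$ and
$$Q_t(x_{t-1},\xi_{[t]})=\inf_{x_t}\{F_t(x_{t-1},x_t,\xi_t)+\mathcal Q_{t+1}(x_t,\xi_{[t]})\},\qquad \mathcal Q_t(x_{t-1},\xi_{[t-1]})=\mathbb E_{|\xi_{[t-1]}}Q_t(x_{t-1},\xi_{[t]}).$$
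We fix versions of the conditional laws and assume the following.

**(A1)** The sets $\mathcal X_0=\Theta\subset\mathbb R^k$ and $\mathcal X_t\subset\mathbb R^{n_t}$, where $n_t\le n$, are convex and compact with diameter at most $D$. The norm is Euclidean on $\mathbb R^k$ and arbitrary on each $\mathbb R^{n_t}$.

**(A2)** Each $F_t$ is proper, convex and lower semicontinuous in its first two arguments, and is infinite outside $\mathcal X_{t-1}\times\mathcal X_t$. On $\Theta\times\mathcal X_1$, the function $F_1$ is finite and $L$-Lipschitz in $\theta$.

**(A3)** For $t\ge2$ and every history, $Q_t(\cdot,\xi_{[t]})$ is finite and $L$-Lipschitz on $\mathcal X_{t-1}$. Its values are measurable and conditionally integrable.

Under (A2), constraints involving $\theta$ are written as exact penalties. No independence is assumed. After rescaling we may take $L=D=1$, so errors are measured in units of $LD$.

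Let $\mathcal C$ be the resulting class, for given $k,n,T$. Let $\mathcal L\subset\mathcal C$ consist of the problems with polyhedral $F_t$, finite $\Xi_t$ and stagewise independent data. These are multistage linear programs. The letter $C$ denotes absolute constants.

**Definition 1 (Scenario tree)** A scenario tree is a finite rooted tree with its root at stage 1 and all its leaves at stage $T$. Every node at a stage $t\ge2$ has a label in $\Xi_t$, and every non-leaf node carries a probability distribution on its successors. The leaves are the scenarios.

The shape, labels and probabilities are arbitrary and may depend on the whole problem. Hats denote the quantities obtained when (1) is solved on the tree. We put
$$S^\epsilon(\theta):=\{x_1:f(\theta,x_1)\le v(\theta)+\epsilon\}$$
and define $\hat S^\delta(\theta)$ likewise. These sets are nonempty by compactness and lower semicontinuity.

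**Definition 2 (Tree complexity of a class)** The number $N(\epsilon;\mathcal C)$ is the least $N$ such that every problem in $\mathcal C$ has a tree with at most $N$ scenarios satisfying
$$|\hat v(\theta)-v(\theta)|\le\epsilon\quad\text{for all }\theta\in\Theta.$$
For $0\le\delta<\epsilon$, the number $N(\epsilon,\delta;\mathcal C)$ is defined in the same way with the requirement
$$\hat S^\delta(\theta)\subseteq S^\epsilon(\theta)\quad\text{for all }\theta\in\Theta.$$

For $k=0$, the second requirement is the one used in [12, 15].

Our trees preserve finitely many dual solutions exactly. Subtracting a dual solution leaves a problem with nonnegative costs and a small optimal value, and that problem needs only a coarse relative approximation.

**Proposition 1** *Consider a problem in $\mathcal C$. Let $0<\omega\le16$ and $K:=(16/\omega)^{k/2}$.*

*(a) There is a tree with at most $(n+1)K+1$ successors per node such that $|\hat v-v|\le\omega$ on $\Theta$.*

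*(b) For $\eta,\tau\in(0,1]$, there is a tree with at most $Cn\big[K+(\eta\tau)^{-1}\log(2K/\tau)\big]$ successors per node such that, on $\Theta\times\mathcal X_1$,*
$$|\hat f(\theta,x_1)-f(\theta,x_1)|\le\eta\,\big(f(\theta,x_1)-v(\theta)+\omega\big)+H\tau.\tag{3}$$

*Proof* A *tangent* of a function on $\mathcal X_t$ is a 1-Lipschitz affine minorant that equals the function at some point of $\mathcal X_t$, called the contact point. A convex 1-Lipschitz function has a tangent at every point, because it extends to such a function on the whole space. In particular this holds for $v$.

*Tangents at the root.* We use Dudley's net [4]. Consider all pairs $(\theta,g)$ such that $v$ has a tangent with contact point $\theta$ and slope $g$. The sums $\theta+g$ lie in a ball of radius 2. Choose a maximal family $(\theta_i,g_i)$ whose sums are more than $2\sqrt\omega$ apart. If $\omega\le4$, it has at most $(1+2/\sqrt\omega)^k\le K$ members. Otherwise it has one member.

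Since $\langle a,b\rangle\le\|a+b\|^2/4$, every pair $(\theta,g)$ has an index $i$ with
$$\big[v(\theta)-v(\theta_i)-\langle g_i,\theta-\theta_i\rangle\big]+\big[v(\theta_i)-v(\theta)-\langle g,\theta_i-\theta\rangle\big]=\langle g-g_i,\theta-\theta_i\rangle\le\omega.\tag{4}$$
Both brackets are nonnegative, so each is at most $\omega$.

*Growing the tree.* We identify a node $\nu$ at stage $t$ with a history. We write $F_\nu$ and $Q_\nu$ for its cost and value functions, with $Q_\nu=v$ at the root. Let $\mathbb E$ denote the true conditional expectation over the possible successors $w$, and put $\mathcal Q_\nu:=\mathbb EQ_w$.

Suppose that $Q_\nu$ has been given a tangent $a^i_\nu$ for each $i$. Lemma 1 provides tangents $a^i_w$ of the $Q_w$, with a contact point independent of $w$, such that
$$\Gamma^i_\nu(x',x):=F_\nu(x',x)+\bar a^i_\nu(x)-a^i_\nu(x')\ge0,\qquad \bar a^i_\nu:=\mathbb Ea^i_w.\tag{5}$$
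Equality holds at the pair of contact points. We choose finitely many successors, with probabilities $q_w$, so that
$$\sum_wq_wa^i_w=\bar a^i_\nu\quad\text{for every }i,\tag{6}$$
and repeat the construction at each of them. Condition (6) prescribes at most $(n+1)K$ expectations. By Tchakaloff's theorem, recalled in the appendix, it can be met with at most $(n+1)K+1$ successors.

*Part (a).* Backward induction with (5) and (6) gives $\hat Q_\nu\ge a^i_\nu$, with equality at the contact point. Hence $\hat v(\theta_i)=v(\theta_i)$, and the first bracket in (4) gives $\hat v\ge v-\omega$.

For the other inequality, note that $\hat v$ is convex and 1-Lipschitz by (A2). Fix $\theta$, let $g$ be the slope of a tangent of $\hat v$ at $\theta$, and let $\theta^*$ minimize $v-\langle g,\cdot\rangle$ on $\Theta$. The second bracket in (4), applied to the pair $(\theta^*,g)$, gives
$$\hat v(\theta)\le v(\theta_i)-\langle g,\theta_i-\theta\rangle\le v(\theta^*)+\langle g,\theta-\theta^*\rangle+\omega\le v(\theta)+\omega.$$

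*Part (b).* We suppress the index $i$. Put $R_w:=Q_w-a_w$ and $\bar R_\nu:=\mathbb ER_w$. These functions are 2-Lipschitz and take values in $[0,2]$. Define
$$\rho(R):=R-R^2/4\ \text{ on }[0,2],\qquad\rho(R):=1\ \text{ on }[2,\infty),\qquad\Phi_\pm(R):=R\pm\eta\rho(R).$$
The functions $\rho$ and $\Phi_\pm$ are nondecreasing, $\Phi_\pm$ is 2-Lipschitz, and
$$\mathbb E\,\Phi_\pm(R_w(x))=\Phi_\pm(\bar R_\nu(x))\mp\frac\eta4\operatorname{Var}R_w(x).\tag{7}$$
The variance term will absorb the main part of the discretization error. It plays the role that the law of total variance has in [1].

Take a $\tau/16$-net of $\mathcal X_t$ with at most $(1+32/\tau)^n$ points. Apply Lemma 2 with the exact constraints (6) and the functions $w\mapsto\Phi_\pm(R_w(x))/3$, for both signs, all $i$ and all net points $x$. With the number of successors allowed in (b), the parameter $\zeta$ of that lemma satisfies $7\zeta^2/\eta\le\tau/2$. At net points we obtain
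$$\Big|\sum_wq_w\Phi_\pm(R_w)-\mathbb E\Phi_\pm(R_w)\Big|\le2\zeta\sqrt{\operatorname{Var}R_w}+3\zeta^2\le\frac\eta4\operatorname{Var}R_w+\frac\tau2 .$$
Combining this with (7), we get
$$\sum_wq_w\Phi_-(R_w)\ge\Phi_-(\bar R_\nu)-\tau,\qquad\sum_wq_w\Phi_+(R_w)\le\Phi_+(\bar R_\nu)+\tau\tag{8}$$
on all of $\mathcal X_t$. Indeed, these inequalities hold with $\tau/2$ on the net, and each side is 4-Lipschitz in $x$.

We claim that every node at stage $t$ satisfies
$$\Phi_-(R_\nu)-(T-t)\tau\le\hat Q_\nu-a_\nu\le\Phi_+(R_\nu)+(T-t)\tau.\tag{9}$$
This is clear at the leaves, where $\hat Q_\nu=Q_\nu$. If it holds at the successors of $\nu$, then (6) and (8) give
$$\Phi_-(\bar R_\nu)-(T-t)\tau\le\hat{\mathcal Q}_\nu-\bar a_\nu\le\Phi_+(\bar R_\nu)+(T-t)\tau.\tag{10}$$
By (5),
$$R_\nu=\inf_x(\Gamma_\nu+\bar R_\nu),\qquad \hat Q_\nu-a_\nu=\inf_x(\Gamma_\nu+\hat{\mathcal Q}_\nu-\bar a_\nu).$$
Since $\Gamma_\nu\ge0$ and $\rho$ is nondecreasing,
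$$\Gamma_\nu+\Phi_-(\bar R_\nu)\ge\Phi_-(\Gamma_\nu+\bar R_\nu),\qquad\Gamma_\nu+\Phi_+(\bar R_\nu)\le\Phi_+(\Gamma_\nu+\bar R_\nu).$$
Taking infima proves (9).

At the root, (10) yields $|\hat f-f|\le\eta\bar R_\nu(x_1)+H\tau$. Moreover, $\bar R_\nu\le\Gamma_\nu+\bar R_\nu=f-a^i_\nu(\theta)$. By (4) we can choose $i$ with $a^i_\nu(\theta)\ge v(\theta)-\omega$, which proves (3). □

## 3 The main result

We now construct linear programs for which no tree does substantially better. They describe an insurance decision. An exposure is chosen at the first stage, and in each period it can be insured at a fair premium. In the true problem, insuring and not insuring have the same expected cost. A tree that underestimates a risk creates a spurious gain. A tree that overestimates it creates no extra cost, because the risk is then insured. The errors made at different nodes therefore cannot cancel.

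Fix positive integers $h,d,r$ and a number $\omega\in(0,1]$ with $h\le H/\omega$. Put
$$m:=hd,\qquad M:=800m,\qquad\kappa:=\omega h/H\le1.$$

*Events.* Split $\{1,\dots,m\}$ into $h$ groups of size $d$. On each group take the $800d$ sign vectors of Lemma 3, and for each vector record the set of its positive coordinates. This gives sets $A_1,\dots,A_M$, each of size at most $d$. Every $i\le m$ belongs to exactly $M/(2h)$ of them.

For $\mu\in\mathbb R^m$, write $\mu(A):=\sum_{i\in A}\mu_i$. If $A$ and $A'$ come from opposite sign vectors $\pm\chi$, then $|\mu(A)|+|\mu(A')|\ge|\langle\chi,\mu\rangle|$. Lemma 3 and the Cauchy–Schwarz inequality, applied within each group, give
$$\frac1M\sum_j|\mu(A_j)|\ge\frac{\|\mu\|_1}{4h\sqrt d}.\tag{11}$$

*Exposures.* Let $s:=\lceil16\log M\rceil+1$. By Lemma 3, there are unit vectors $u_1,\dots,u_M\in\mathbb R^{s-1}$ with pairwise inner products at most $1/2$. Define
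$$z_j:=(1,u_j),\qquad c_j:=(-3,4u_j),\qquad\psi_j(z):=\max\{0,\langle c_j,z\rangle\}.$$
Then $\langle c_j,z_j\rangle=1$, and $-7\le\langle c_j,z_{j'}\rangle\le-1$ for $j'\ne j$.

Let $\mathcal K$ be the convex cone generated by the $z_j$. Let $Z:=\{z\in\mathcal K:z^{(0)}\le1\}$, where $z^{(0)}$ is the first coordinate. If $z=\sum_j\alpha_jz_j$ with $\alpha\ge0$, then $\psi_j(z)>0$ requires $\alpha_j>\sum_{j'\neq j}\alpha_{j'}$. So at most one $\psi_j$ is positive at each point of $Z$. Consequently, a nonnegative combination $\sum_j\beta_j\psi_j$ equals $\max_j\beta_j\psi_j$ on $Z$, and it is $5\max_j\beta_j$-Lipschitz there.

The loss caused by event $i$ and the average loss are
$$\phi_i:=\sum_{j:\,i\in A_j}\psi_j,\qquad\bar\phi:=\frac1m\sum_i\phi_i=\sum_j\frac{|A_j|}{m}\psi_j.$$

*The program.* Its data are as follows.

- The $\xi_t=(i,l)$ are independent, with the uniform law $p$ on $\{1,\dots,m\}\times\{1,\dots,r\}$. Event $i$ hits line of business $l$.
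- For $1\le t\le H$, the state is $x_t=(z,y_t^1,\dots,y_t^r)$ with $z\in Z$, $y_t^l\in\mathcal K$ and $z-y_t^l\in\mathcal K$. The block $z$ is fixed after stage 1, and $y_t^l$ is the uninsured part on line $l$. The norm is the largest Euclidean norm of a block. The last state is trivial.
- Each stage $t\le H$ pays the premium $\frac\kappa r\sum_l\bar\phi(z-y_t^l)$.
- Each stage $t\ge2$ pays the loss $\kappa\phi_i(y_{t-1}^l)$.
- Stage 1 also pays a polyhedral cost $G(\theta,z)$, specified later.

Since $\bar\phi$ is sublinear, the minimum of $\bar\phi(z-y)+\bar\phi(y)$ over feasible $y$ is $\bar\phi(z)$. Backward induction gives
$$Q_t(x_{t-1},(i,l))=\kappa\phi_i(y^l_{t-1})+(T-t)\kappa\bar\phi(z),\qquad t\ge2.\tag{12}$$
These functions have Lipschitz constant at most $5\kappa+5\omega\le10$, and the state sets have diameter at most 2. Below, $\Theta$ will lie in the unit ball and $G$ will be 2-Lipschitz in $\theta$. The problem then belongs to $\mathcal L$ once the variables are halved and all costs are divided by 20. We work with the unscaled costs.

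Given $z$, the optimal cost apart from $G$ is
$$V(z)=H\kappa\bar\phi(z)=\sum_j\pi_j\psi_j(z),\qquad\pi_j:=V(z_j)\in[0,\omega].$$
Its counterpart $\hat V$ on any tree is nonnegative, polyhedral and positively homogeneous on $Z$.

*The error of a tree.* Consider any tree with $N\le(rm/6)^H$ scenarios. For a non-leaf node $\nu$, let $P_\nu$ be its probability and let $q_\nu$ be the law of the next label. The chain rule for the entropy of the leaf distribution gives $\sum_\nu P_\nu\operatorname{Ent}(q_\nu)\le\log N$. Since $\sum_\nu P_\nu=H$,
$$\sum_\nu P_\nu\operatorname{KL}(q_\nu\|p)\ge H\log(rm)-\log N\ge H\log6.$$
The labels with $q_\nu>2p$ have total $q_\nu$-mass at most $\|q_\nu-p\|_1$. Therefore $\operatorname{KL}(q_\nu\|p)\le\log2+\|q_\nu-p\|_1\log(rm)$, and
$$\sum_\nu P_\nu\|q_\nu-p\|_1\ge\frac H{\log(rm)}.\tag{13}$$

Fix $z=z_j$ and put $\mu_\nu:=p-q_\nu$. Insuring line $l$ fully at node $\nu$ costs $\kappa\,p(A_j\times\{l\})$. Leaving it uninsured costs $\kappa\,q_\nu(A_j\times\{l\})$ in expectation on the tree. Choosing the cheaper option everywhere shows that
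$$V(z_j)-\hat V(z_j)\ge\kappa\sum_\nu P_\nu\sum_l\big[\mu_\nu(A_j\times\{l\})\big]_+ .$$
Every $i$ lies in equally many sets $A_j$, so $\sum_{j,l}\mu_\nu(A_j\times\{l\})=0$. The positive parts thus add up to half the sum of the absolute values. Averaging over $j$ and using (11) and (13), we find
$$\max_j\big[V(z_j)-\hat V(z_j)\big]\ge\frac{\kappa}{8h\sqrt d}\cdot\frac H{\log(rm)}=\frac{\omega}{8\sqrt d\,\log(rm)}.\tag{14}$$

It remains to choose $h$, $d$ and $r$.

**Proposition 2** *Let $\omega\in(0,1]$ and $\gamma,\beta,\lambda>0$ satisfy*
$$\lambda\ge\log(n\beta),\qquad n\ge34\lambda,\qquad8\lambda\gamma\le\omega,\qquad800\le\beta\le\frac{H\omega}{(8\lambda\gamma)^2}.$$
*Then the example can be built with $M\le\beta$ and at most $n$ state variables so that every tree with at most $(10^{-6}n\beta/\lambda)^H$ scenarios satisfies $\hat V(z_j)\le\pi_j-\gamma$ for some $j$.*

*Proof* The numbers $d_0:=(\omega/(8\lambda\gamma))^2$, $h_0:=H/\omega$ and $m_0:=\beta/800$ are at least 1, and $d_0h_0\ge m_0$. Take
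$$d:=\lfloor\min\{d_0,m_0\}\rfloor,\qquad h:=\lfloor\min\{h_0,m_0/d\}\rfloor .$$
Then $m_0/4\le m\le m_0$. Hence $M\le\beta$ and $s\le17\lambda\le n/2$. Take $r:=\lfloor n/s\rfloor-1\ge n/(51\lambda)$. The state has $(r+1)s\le n$ coordinates, and $rm/6\ge10^{-6}n\beta/\lambda$. Since $d\le d_0$ and $\log(rm)\le\lambda$, the right-hand side of (14) is at least $\gamma$. □

We can now determine the tree complexity. Recall the function $B$ from (2).

**Theorem 1 (Optimal values)** *There is an absolute constant $C$ with the following property. For all $k\ge1$, $n\ge1$, $T\ge2$ and $0<\epsilon<1$,*
$$N(\epsilon;\mathcal C)\le\Big[Cn\min\big\{(16/\epsilon)^{k/2},\ (H/\epsilon^2)^{k/(k+2)}\log(T/\epsilon)\big\}\Big]^{T-1}.\tag{15}$$
*Let $\Lambda:=C\log(2nB(\epsilon))$. If $n\ge\Lambda$ and $\Lambda\epsilon\le1$, then*
$$N(\epsilon;\mathcal L)\ge\Big[\frac n\Lambda\,B(\Lambda\epsilon)\Big]^{T-1}.\tag{16}$$

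For fixed $k$, the branching factors in (15) and (16) agree up to a power of $\Lambda$. The case $k=0$ is treated in Section 4.

*Proof* The first bound in (15) is Proposition 1(a) with $\omega=\epsilon$. For the second, take $\omega:=16(\epsilon^2/H)^{2/(k+2)}$, so that $K=(H/\epsilon^2)^{k/(k+2)}$. If $\omega\le\epsilon$, use part (a) again. Otherwise use part (b) with $\eta:=\epsilon/(2\omega)$ and $\tau:=\epsilon/(2H)$. Then $(\eta\tau)^{-1}=64K$ and $\log(2K/\tau)\le C\log(T/\epsilon)$. Minimizing over $x_1$ in (3) gives $|\hat v-v|\le\eta\omega+H\tau=\epsilon$.

For (16), put
$$\lambda:=\log(2nB(\epsilon)),\qquad\gamma:=40\epsilon,\qquad\epsilon_1:=64\lambda\gamma,$$
$$8\omega:=\max\{\epsilon_1,(\epsilon_1^2/H)^{2/(k+2)}\},\qquad\beta:=(8\omega)^{-k/2}=B(\epsilon_1).$$
If $C$ is large enough, then $\epsilon\le\epsilon_1\le\min\{\Lambda\epsilon,800^{-2}\}$. It follows that $800\le\beta\le B(\epsilon)$. Also $\beta\le8H\omega/\epsilon_1^2$. The hypotheses of Proposition 2 are therefore satisfied.

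Since $M\le(8\omega)^{-k/2}$, a volume comparison gives points $\theta_1,\dots,\theta_M$ in the unit ball of $\mathbb R^k$ with $\|\theta_j-\theta_{j'}\|^2\ge8\omega$ for $j\neq j'$. Let $\Theta$ be their convex hull, and set
$$G(\theta,z):=\max_j\big\{2\langle\theta_j,\theta\rangle-\|\theta_j\|^2-\pi_j\langle c_j,z\rangle\big\}.\tag{17}$$
At $\theta=\theta_j$ and $z\in Z$, the $j$th term is at least $\|\theta_j\|^2-\omega$. Every other term is at most $\|\theta_j\|^2-8\omega+7\omega$. Hence
$$G(\theta_j,z)=\|\theta_j\|^2-\pi_j\langle c_j,z\rangle.\tag{18}$$
As $V(z)\ge\pi_j\langle c_j,z\rangle$ and $V(0)=0$, we have $v(\theta_j)=\|\theta_j\|^2$ for all $j$. On the other hand, every tree with at most $(10^{-6}n\beta/\lambda)^H$ scenarios has an index $j$ with
$$\hat v(\theta_j)\le G(\theta_j,z_j)+\hat V(z_j)\le v(\theta_j)-\gamma.$$
After division by 20, this error is $2\epsilon$. Since $\beta\ge B(\Lambda\epsilon)$, inequality (16) follows. □

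The same constructions apply to first-stage decisions.

**Theorem 2 (First-stage decisions)** *There is an absolute constant $C$ with the following property. Let $k\ge0$, $n\ge1$, $T\ge2$ and $0\le\delta<\epsilon<1$. Put*
$$\Delta:=\epsilon-\delta,\qquad\omega^*:=\max\{\epsilon,(\Delta^2/H)^{2/(k+2)}\},\qquad B^*:=\frac{H\omega^*}{\Delta^2}=\max\Big\{\frac{H\epsilon}{\Delta^2},\Big(\frac H{\Delta^2}\Big)^{k/(k+2)}\Big\}.$$
*Then*
$$N(\epsilon,\delta;\mathcal C)\le\big[CnB^*\log(T/\Delta)\big]^{T-1}.\tag{19}$$
*Let $\Lambda:=C\log(2nB^*)$. If $n\ge\Lambda$ and $\Lambda\Delta\le\omega^*$, then*
$$N(\epsilon,\delta;\mathcal L)\ge\big[nB^*/\Lambda^3\big]^{T-1}.\tag{20}$$

*Proof* Apply Proposition 1(b) with $\omega:=16\omega^*$, $\eta:=\Delta/(6\omega)$ and $\tau:=\Delta/(4H)$. Then $K\le B^*$ and $(\eta\tau)^{-1}=384B^*$. Let $x_1\in\hat S^\delta(\theta)$. Using (3) at $x_1$ and at a true minimizer, we obtain
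$$(1-\eta)\big(f(\theta,x_1)-v(\theta)\big)\le\delta+2\eta\omega+2H\tau=\epsilon-\Delta/6\le(1-\eta)\epsilon.$$
This proves (19).

For (20), put
$$\lambda:=\log(2nB^*),\qquad\gamma:=40\Delta,\qquad\omega:=\omega^*/8,\qquad\beta:=\frac{H\omega}{(8\lambda\gamma)^2}=\frac{B^*}{8(320\lambda)^2}.$$
We have $B^*\ge(\omega^*/\Delta)^2\ge\Lambda^2$, so Proposition 2 applies if $C$ is large enough. Let $\epsilon':=20(\epsilon+\Delta)$. Then $\epsilon'>20\epsilon$ and $\epsilon'-\gamma=20\delta$. It suffices to choose $G$ so that any tree with $\hat V(z_j)\le\pi_j-\gamma$ for some $j$ has a $20\delta$-optimal decision whose true optimality gap is at least $\epsilon'$.

Suppose first that $\omega^*=\epsilon$. Take $\Theta:=\{0\}$ and $G:=\sum_j(\epsilon'-\pi_j)\psi_j$, whose coefficients are nonnegative. All costs are nonnegative and vanish at $z=0$, so $v=\hat v=0$. The decision $z_j$, completed by insurance that is optimal on the tree, costs at most $\epsilon'-\gamma$ on the tree. Its true cost is at least $\epsilon'$.

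Suppose next that $\omega^*>\epsilon$. Then $k\ge1$ and $M\le B^*=(8\omega)^{-k/2}$. We may therefore use the cost (17), to which we add $\epsilon'z^{(0)}$. By (18), every decision with $z^{(0)}=1$ has a true gap of at least $\epsilon'$ at $\theta_j$. Up to a constant, the tree objective at $\theta_j$, minimized over the insurance, is
$$E(z):=\hat V(z)-\pi_j\langle c_j,z\rangle+\epsilon'z^{(0)}.$$
Let $z^*$ minimize $E$ over $\{z\in Z:z^{(0)}=1\}$. Then $E(z^*)\le E(z_j)\le20\delta$. By homogeneity, $\min_ZE=\min\{0,E(z^*)\}$. Thus $z^*$, with its optimal insurance, is $20\delta$-optimal on the tree. □

## 4 Further considerations

*The no-arbitrage bound.* For a single problem, the bound $n^{T-1}$ remains valid with compact feasible sets and approximate optimal values, and it is nearly exact.

**Proposition 3** *For $k=0$ and $0<\epsilon<1/2$,*
$$(1-2\epsilon)\,n^{T-1}\le N(\epsilon;\mathcal L)\le N(\epsilon;\mathcal C)\le(n+2)^{T-1}.$$

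*Proof* The upper bound is Proposition 1(a). In this case the argument is essentially the martingale Tchakaloff theorem of Beiglböck and Nutz [3].

For the lower bound, let the $\xi_t$ be independent with the uniform law $p$ on $\{1,\dots,n\}$. Let $\mathcal X_t:=[0,1]^n$ with the maximum norm. On the feasible sets, put $F_1:=0$ and
$$F_t(x',x,\xi):=\frac12\Big(x'_\xi-\frac1n\sum_lx'_l\Big).$$
Then $Q_t=F_t$ is 1-Lipschitz and $v=0$. On a tree, $\hat v=-\frac12\sum_\nu P_\nu\,d_{TV}(q_\nu,p)$. If $|\hat v|\le\epsilon$, a stagewise maximal coupling makes the labels along the tree agree with a uniformly random path with probability at least $1-2\epsilon$. This probability is at most $N/n^{T-1}$. □

*The factor $(T-1)^{T-1}$.* If $k\ge2\log_2(H/\epsilon^2)$ and $\epsilon\le1/2$, then $B(\epsilon)$ is of order $H/\epsilon^2$. Under the hypotheses of Theorem 1, the tree complexity is then $(nH/\epsilon^2)^H$ up to logarithms per stage. This is the form of the bound in [12], with $LD$ in place of $\sigma$, and it now holds for linear programs and all trees.

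For fixed $k$, the superexponential factor weakens to $H^{Hk/(k+2)}$. Once $H\ge\epsilon^{1-k/2}$, the branching factor in (2) stops growing with the horizon. For $k\le2$ this is always the case.

*Bounds in terms of $\sigma$.* Take $h=1$ and $\omega=1/32$ in the example, and assume $2^k\ge M$, so that (17) is available. By (12), $|Q_t-\mathcal Q_t|\le\kappa$. The sub-Gaussian condition of [12, 15] thus holds with $\sigma=\kappa$. By (14), every tree with at most $(rm/6)^H$ scenarios has an error of at least
$$\frac{\sigma H}{8\sqrt m\,\log(rm)},$$
where $r$ can be taken of order $n/\log M$. Up to logarithms, no tree therefore improves on the branching factor $\sigma^2nH^2/\epsilon^2$ of [15] for these problems. This is consistent with (15), because here $LD$ is of order $\sigma H$.

*Few first-stage variables.* Suppose that a problem has no parameter $\theta$, but that $x_1$ ranges over a subset of Euclidean $\mathbb R^k$. Build a tree for the auxiliary problem with $\Theta:=\mathcal X_1$ and $F_1(\theta,x_1):=\|\theta-x_1\|$. Then $f(\theta,\theta)=v(\theta)=\mathcal Q_2(\theta)$. With the parameters used for (19), inequality (3) gives $|\hat{\mathcal Q}_2-\mathcal Q_2|\le\Delta/2$ on $\mathcal X_1$. One tree of size (19) thus gives $\hat S^\delta\subseteq S^\epsilon$ for all first-stage costs simultaneously. The later state dimensions do not enter the exponent of $1/\Delta$.

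*Averaged scenarios.* Clustering and aggregation produce labels in the convex hull of the support. They do not evade (16). Identify $(i,l)$ with a vertex of the standard simplex, and write the loss as
$$\kappa\max_{i,l}\big[\phi_i(y^l)-2(1-\xi_{il})\big]_+ .$$
Since $0\le\phi_i\le1$ on $Z$, this is the original loss at the vertices. In the resulting linear program, only right-hand sides are random. A point of the simplex has at most one coordinate above $1/2$, so its loss is dominated by that of one vertex. Replacing each label by such a vertex can only increase $\hat V$. Hence (14) and (16) also hold for trees with labels anywhere in the simplex.

## 5 Discussion

The branching factor of an optimal scenario tree has two sources. A factor $n$ is needed to preserve one dual solution, which is the analogue of excluding arbitrage. A factor $B(\epsilon)$ is needed for the same tree to serve a $k$-dimensional family of problems. In the worst case both factors recur at every stage, even for linear programs with independent data.

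The upper bounds are existence results, since the trees are built from the true value functions. An efficient construction from samples is not given here. The lower bounds count the leaves of a tree, so they do not limit methods that share computations among nodes.

Besides the logarithmic factors, two ranges remain undetermined. One is a fixed state dimension with $\epsilon\to0$, where $n\ge\Lambda$ fails. The other is the range $\Lambda\Delta>\omega^*$ in Theorem 2, which includes $\delta=0$ with $k\le2$.

## 6 Appendix: some technical lemmas

We use two published results.

*Tchakaloff's theorem* [2]. Given $J$ integrable functions on a probability space, some probability measure with at most $J+1$ atoms gives them the same expectations.

*Partial colouring* [9, Theorem 4]. Let $a_j\in\mathbb R^I$ and $t_j\ge0$ satisfy $\sum_j\exp(-t_j^2/16)\le|I|/16$. Then there is $\chi\in[-1,1]^I$ with $|\langle\chi,a_j\rangle|\le t_j\|a_j\|_2$ for all $j$, and with $|\chi_i|=1$ for at least half of the indices. This form follows from the cited one by letting its tolerance tend to zero and using compactness.

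**Lemma 1** *In the notation of Proposition 1, let $\nu$ be a node at stage $t<T$, and let $a$ be a tangent of $Q_\nu$ with contact point $\bar x'$. There are a point $\bar x\in\mathcal X_t$ and tangents $a_w$ of $Q_w$ at $\bar x$, integrable in $w$, such that*
$$F_\nu(x',x)+\mathbb Ea_w(x)\ge a(x')\quad\text{for all }(x',x),$$
*with equality at $(\bar x',\bar x)$.*

*Proof* Let $\bar x$ attain the infimum defining $Q_\nu(\bar x')$. Extend $Q_w$ to the convex 1-Lipschitz function $\tilde Q_w(x):=\inf_{y\in\mathcal X_t}\{Q_w(y)+\|x-y\|\}$. The convex function
$$F_\nu(x',x)-a(x')+\mathbb E\tilde Q_w(x)$$
is nonnegative and vanishes at $(\bar x',\bar x)$. Its last term is finite everywhere, so the sum rule for subdifferentials applies. Thus $(\bar x',\bar x)$ remains a minimizer when that term is replaced by its linearization with a suitable $g\in\partial\,\mathbb E\tilde Q_w(\bar x)$.

Subdifferentiation commutes with expectation for finite convex integrable integrands [16, Chapter 7]. Hence $g=\mathbb Eg_w$ for a measurable selection $g_w\in\partial\tilde Q_w(\bar x)$. Take $a_w(x):=Q_w(\bar x)+\langle g_w,x-\bar x\rangle$. □

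The next lemma uses iterated partial colouring, as in the work of Matoušek [10] and Siegel [17] on zonoids. We also keep track of second moments.

**Lemma 2** *Let $P$ be a probability measure, let $e_1,\dots,e_J$ be integrable, and let $\mathcal F$ be a nonempty finite family of measurable functions with values in $[0,1]$. For every $b\ge32(J+2)$, there is a probability measure $q$ with at most $b$ atoms such that $\mathbb E_qe_j=\mathbb E_Pe_j$ for all $j$ and*
$$|\mathbb E_q\varphi-\mathbb E_P\varphi|\le\zeta\sqrt{\operatorname{Var}_P\varphi}+\zeta^2\quad(\varphi\in\mathcal F),\qquad\zeta:=90\sqrt{\log(2|\mathcal F|)/b}.$$

*Proof* Centre each $\varphi$ under $P$, so that $|\varphi|\le1$, and put $\lambda:=\log(2|\mathcal F|)$. By Tchakaloff's theorem, we may start from a finitely supported $q$ that gives all $e_j$, $\varphi$ and $\varphi^2$ the same expectations as $P$.

Suppose that $q$ has $m>b$ atoms. Let $I$ consist of the $\lceil m/2\rceil$ lightest atoms, each of weight at most $2/m$. Apply partial colouring in $\mathbb R^I$. Use threshold 0 for the vectors $(q_i)$ and $(q_ie_j(i))$, and threshold $4\sqrt\lambda$ for the vectors $(q_i\varphi(i))$ and $(q_i\varphi(i)^2)$. The sum in the hypothesis is $J+2\le|I|/16$.

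After changing the sign of $\chi$ if necessary, at least $m/8$ of its entries equal $-1$. Put $q'_i:=(1+\chi_i)q_i$ on $I$ and $q'_i:=q_i$ elsewhere. Then $q'$ is a probability measure with at most $7m/8$ atoms, and it preserves the expectations of the $e_j$.

Let $S:=(\mathbb E_q\varphi^2)^{1/2}$ and $\zeta_m:=\sqrt{32\lambda/m}$. Both vectors associated with $\varphi$ have norm at most $\sqrt{2/m}\,S$. Hence
$$|\mathbb E_{q'}\varphi-\mathbb E_q\varphi|\le\zeta_mS,\qquad(\mathbb E_{q'}\varphi^2)^{1/2}\le(S^2+\zeta_mS)^{1/2}\le S+\zeta_m.$$
Repeat until at most $b$ atoms remain. The numbers $\zeta_m$ sum to at most $\sqrt{32\lambda/b}\,/(1-\sqrt{7/8})\le\zeta$. So $S\le\sqrt{\operatorname{Var}_P\varphi}+\zeta$ in every round, and adding the errors proves the claim. □

The last lemma collects two standard facts. The first is a Kashin-type estimate.

**Lemma 3** *(i) For every $d\geq1$, there is a list of $800d$ vectors $\chi\in\{-1,1\}^d$, consisting of opposite pairs, over which the average of $|\langle\chi,\mu\rangle|$ is at least $\|\mu\|_2/2$ for every $\mu\in\mathbb R^d$.*

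*(ii) For $M\ge2$, there are $M$ unit vectors in dimension $\lceil16\log M\rceil$ with pairwise inner products at most $1/2$.*

*Proof* For (i), draw $400d$ independent uniform sign vectors. Khintchine's inequality gives $\mathbb E|\langle\chi,\mu\rangle|\ge1/\sqrt2$ for unit $\mu$. By symmetrization and contraction [8, Chapters 4 and 6], the expected supremum over unit $\mu$ of the deviation of the empirical average from this mean is at most $4\sqrt{d/(400d)}=1/5$. Since $1/\sqrt2-1/5>1/2$, a suitable realization exists. Append the negatives of its vectors.

For (ii), draw $M$ independent normalized sign vectors. By Hoeffding's inequality, a given inner product exceeds $1/2$ with probability at most $M^{-2}$. A union bound completes the proof. □
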